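# An Entropy Equation for Removing a Mixture of Gaussian and Dense Impulse Noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately an image of $n$ pixels can be restored from Gaussian noise of level $\sigma$ mixed with uniform random impulses, when the fraction $q$ of surviving pixels may be arbitrarily small. Errors are measured by a capped root mean square. We show that, at precision $h$, the noisy image is worth $nq^2/(q+\sigma+h)$ pixels with Gaussian noise only. This gives an entropy equation whose smallest root bounds the minimax error of every image class. For convex translation-invariant classes with gray levels away from the ends of the range, the bound is sharp up to logarithms if $q\le\sigma$ or if the root is at most $q$. For such classes with power-law entropy we obtain the whole phase diagram, apart from its critical line and extremely small $\sigma$. Below smoothness 2 a new convergence rate appears. From smoothness 2 on, restoration breaks down discontinuously. On Hölder classes these rates hold for the ordinary root mean square error and are attained in polynomial time.

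## 1 INTRODUCTION

The purpose of this paper is to determine how much of an image survives a mixture of Gaussian and random impulse noises.

We begin with the noise model. An image is an array $u\in[0,1]^I$, where $I=(\mathbb Z/N\mathbb Z)^2$ and $n=N^2$. Independently at each pixel,

$$v(i)=\begin{cases}u(i)+\sigma g(i)&\text{with probability } q=1-p,\\ \eta(i)&\text{with probability } p,\end{cases}$$

where $g(i)$ is standard Gaussian and $\eta(i)$ is uniform on $[0,1]$. Pixels of the first kind are called *clean*. The parameters $\sigma,p\in(0,1)$ are known, but the clean positions are not.

For Gaussian noise, minimax errors are governed by metric entropy (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999), and they are known up to constants for every bounded convex class (Neykov, 2023). NL-means (Buades et al., 2005) has been compared with minimax rates by Arias-Castro et al. (2012).

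For mixed noise, many filters rely on an impulse detector such as ROAD (Garnett et al., 2005). Hu et al. (2012, 2016) showed that NL-means converges like the inverse square root of the number of similar patches. They justified their Non-Local Mixed Filter by applying this result to the pixels that remain after detection. This reasoning credits the noisy image with $nq$ usable pixels. Our starting point is to ask when that count is right, and what replaces it otherwise.

Only special cases are understood. For outliers symmetric about the signal, estimation is possible as $q\to0$, with effective sample size $nq^2$ (d'Orsi et al., 2021, 2023). For manifolds in uniform clutter with $q$ fixed, the size is $nq$ (Genovese et al., 2012). Closest to our model, Arias-Castro et al. (2006, 2010) studied how many points a smooth curve or surface must carry to be *detected* among uniform points. The exponent of our discontinuous transition, for small $\sigma$, is their detection exponent. We treat estimation, with Gaussian noise, on general classes.

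We first state the convergence theorem and its converse (cf. Section 2). We then define the filter (cf. Section 3) and derive explicit rates and parameters (cf. Section 4). The converse, which is the main contribution, is proved in the Appendix.

## 2 CONVERGENCE THEOREMS FOR MIXED NOISE

Set $L=\log(n/\sigma)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. In Section 4 they may also depend on the smoothness. For $s>0$, define the metric

$$d_s(u,w)^2=\frac1n\sum_{i\in I}\min\{(u(i)-w(i))^2,s^2\}.$$

**Definition 2.1.** *A precision $h>0$ is attainable on a class $\mathcal F\subset[0,1]^I$ if some filter $\bar v$ satisfies $\mathbb E\,d_{\sigma+10h}(\bar v,u)^2\le h^2$ for all $u\in\mathcal F$. The minimax error $\mathcal E(\mathcal F)$ is the infimum of the attainable precisions.*

On average the cap affects at most 1% of the pixels. A lower bound for $\mathcal E$ is also one for the ordinary root mean square error.

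Let $H(h)$ be the logarithm of the largest size of a subset of $\mathcal F$ whose elements are at mutual $d_{\sigma+10h}$-distance greater than $h/10$. Set

$$\Phi(h)=\frac{nq^2}{q+\sigma+h}\cdot\frac{h^2}{(\sigma+h)^2}.\tag{1}$$

**Theorem 2.1.** *For every class $\mathcal F$ and every $h>0$, if $H(h)\le c\,\Phi(h)$, then $\mathcal E(\mathcal F)\le h$.*

The second factor in (1) is the usual information in one Gaussian pixel. The first is the effective number of pixels. It increases as $h$ decreases, because fewer impulses fall close to a precise estimate. Unlike the classical entropy equation, $H(h)=\Phi(h)$ can therefore have widely separated roots, and a converse must exclude success at all finer scales at once.

We use the following condition.

**(A)** $\mathcal F$ is convex and invariant under translations of $I$. Its gray levels lie in $[2\sigma\sqrt{\log n},\,1-2\sigma\sqrt{\log n}]$. Moreover $p\ge1/n$, and $n$ exceeds an absolute constant.

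The margin prevents clean pixels from revealing themselves by leaving $[0,1]$.

**Theorem 2.2.** *Assume (A).*

*(a) If $0<h\le\sigma$ and $H(h)\ge CL^2\Phi(h)$, then $\mathcal E(\mathcal F)\ge ch$.*

*(b) Let $\sigma\le h\le1$. If for some $\kappa\in[0,1]$*

$$H(t)\ge CL^5\,nq\,(q/t)^\kappa\qquad\text{for all }t\in[\sigma,h],\tag{2}$$

*then $\mathcal E(\mathcal F)\ge ch/L^2$.*

Together, the theorems identify the smallest root as the right one. Write $h(\lambda)=\inf\{h\in(0,1]:H(h)\le\lambda\Phi(h)\}$, with $\inf\emptyset=1$.

**Corollary 2.3.** *Assume (A), and that $q\le\sigma$ or $h(CL^5)\le q$. Then*

$$cL^{-2}\,h(CL^5)\le\mathcal E(\mathcal F)\le h(c).$$

*Proof.* The upper bound is Theorem 2.1. Let $h<h(CL^5)$, so that $H(t)>CL^5\Phi(t)$ for all $t\le h$. If $h\le\sigma$, use (a). Otherwise use (b) on $[\sigma,h]$. When $q\le\sigma$, we have $\Phi(t)\ge nq^2/(12t)$ and take $\kappa=1$. When $h\le q$, we have $\Phi(t)\ge nq/12$ and take $\kappa=0$. ∎

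Some restriction of this kind is necessary (cf. Section 4.3).

The proof of Theorem 2.2 uses only convex combinations of $CL^2$ translates of elements of $\mathcal F$. Without convexity or invariance, its conclusion therefore holds for any larger class containing these combinations. This covers low-rank images, and images sparse in a translation-invariant dictionary, with rank or sparsity multiplied by $CL^2$.

## 3 A MIXED FILTER WITHOUT DETECTION

When $q\ll\sigma$, detection is impossible. Even if $u$ is known, a pixel with value in $[0,1]$ is clean with conditional probability at most $q/(p\sigma)$. We therefore keep only the radiometric factor $k_s(y)=e^{-y^2/(2s^2)}$ of the Trilateral Filter, and let all pixels vote. Given a finite dictionary $\mathcal G\subset\mathbb R^I$, let $\bar v$ maximize

$$V(w)=\sum_{i\in I}\Big[k_s(v(i)-w(i))-p\int_0^1k_s(y-w(i))\,dy\Big],\qquad w\in\mathcal G.\tag{3}$$

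This is an M-smoother in the spirit of Chu et al. (1998), used as a sieve estimator (Birgé and Massart, 1998).

**Proposition 3.1.** *Let $s\ge\sigma$ and $x\ge0$. For every $u$, with probability at least $1-e^{-x}$,*

$$d_s(\bar v,u)^2\le14\min_{w\in\mathcal G}d_s(w,u)^2+Cs^2\,\frac{q+s}{nq^2}\,(\log|\mathcal G|+x).$$

*Proof.* Put $r(w)=d_s(w,u)^2/s^2$, and let $w^*$ minimize $r$ on $\mathcal G$. With $s_1^2=s^2+\sigma^2\le2s^2$,

$$\mathbb E[V(u)-V(w)]=\frac{qs}{s_1}\sum_i\Big(1-e^{-(u(i)-w(i))^2/(2s_1^2)}\Big)\in\Big[\frac{nq\,r(w)}7,\ nq\,r(w)\Big].$$

If $r(w)\ge14r(w^*)$, then $\mathbb E[V(w^*)-V(w)]\ge nq\,r(w)/14$.

Up to a constant, $V(w)-V(w^*)$ is the sum of the independent variables $X_i=k_s(v(i)-w(i))-k_s(v(i)-w^*(i))$. Put $\delta_i=\min\{1,|w(i)-w^*(i)|/s\}$. Then $|X_i|\le\delta_i$. Since

$$\int_{\mathbb R}(k_s(y)-k_s(y-\Delta))^2dy=2\sqrt\pi\,s\,(1-e^{-\Delta^2/(4s^2)}),$$

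we also have $\mathbb EX_i^2\le(q+4s)\delta_i^2$. The triangle inequality gives $\sum_i\delta_i^2\le4n\,r(w)$. By Bernstein's inequality,

$$\mathbb P\big(V(w)\ge V(w^*)\big)\le\exp\Big(-c\,\frac{nq^2}{q+s}\,r(w)\Big).$$

A union bound over $w$ concludes the proof. ∎

*Proof of Theorem 2.1.* Take $s=\sigma+10h$, and let $\mathcal G$ be a packing that defines $H(h)$. Every $u\in\mathcal F$ is within $h/10$ of $\mathcal G$, which settles the case $|\mathcal G|=1$. Otherwise, integrating the tail bound gives $\mathbb E\,d_s(\bar v,u)^2\le0.14h^2+Ch^2H(h)/\Phi(h)\le h^2$. ∎

## 4 RATES AND CHOICES OF PARAMETERS

### 4.1 Smooth Images

We say that a sequence of classes has *smoothness* $\alpha>0$ if $H(h)=n^{o(1)}h^{-2/\alpha}$ uniformly for $N^{-\alpha}\le h\le c$.

The main example is the Hölder class: the samples at the points $i/N$ of periodic functions with values in $[1/4,3/4]$ and $C^\alpha$ norm at most 1. The upper entropy bound is that of Kolmogorov and Tikhomirov (1959). The lower bound is the usual packing by disjoint bumps. Images with the same range and bounded total variation have smoothness 1 for dyadic $N$: they contain a Lipschitz ball, and their $k$-term Haar approximation error in $L^2$ is $O(k^{-1/2})$ (Cohen et al., 1999).

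**Theorem 4.1.** *Let $\mathcal F$ satisfy (A) and have smoothness $\alpha$. Let $q=n^{-\beta}$ and $\sigma=n^{-\gamma}$, with fixed $0<\beta<1$ and $0<\gamma\le\alpha/2$. Put*

$$n_e=\frac{nq^2}{q+\sigma},\qquad \Gamma=n_e\,(q+\sigma)^{2/\alpha}.$$

*Then $\mathcal E(\mathcal F)=n^{o(1)}h^*$, where*

$$h^*=\begin{cases}n_e^{-\alpha/2}+(\sigma^2/n_e)^{\alpha/(2\alpha+2)}&\text{if }\Gamma\to\infty,\\[2pt] \min\{1,(nq^2)^{-\alpha/(2-\alpha)}\}&\text{if }\Gamma\to0\text{ and }\alpha<2,\\[2pt] 1&\text{if }\Gamma\to0\text{ and }\alpha\ge2.\end{cases}$$

*For the Hölder class, the ordinary minimax root mean square error is also $n^{o(1)}h^*$. For each $\varepsilon>0$, error $O(n^\varepsilon h^*)$ is attained there in polynomial time.*

For example, take Lipschitz images and $\sigma=n^{-1/2}$. For $q\gg n^{-1/3}$ the rate is $(nq)^{-1/2}$, as with known clean positions. For $n^{-1/2}\ll q\ll n^{-1/3}$ it is $(nq^2)^{-1}$. When $\alpha\ge2$ there is no such intermediate phase: across the critical line, the error jumps from about $q+\sigma$ to $n^{-o(1)}$.

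*Proof.* Note that $\Gamma$ is of the order of a power of $n$. Let $\varepsilon>0$ be small.

Suppose $\Gamma\to\infty$. Then $h^*$ is polynomially smaller than $q+\sigma$. For $h\le q+\sigma$ we have $\Phi(h)\asymp n_e\min\{1,h^2/\sigma^2\}$, which crosses $h^{-2/\alpha}$ at order $h^*$. Apply Theorem 2.1 at $n^\varepsilon h^*$. At $h=n^{-\varepsilon}h^*$, apply Theorem 2.2(a) if $h\le\sigma$. Otherwise $\sigma<q$ and $n_e\asymp nq$, so (b) applies with $\kappa=0$.

Suppose $\Gamma\to0$ and $\alpha<2$. Then $h^*$ is polynomially larger than $q+\sigma$, and $\Phi(h)\asymp nq^2/h$ in this range. Theorem 2.1 applies at $n^\varepsilon h^*$ unless $h^*=1$, when the upper bound is trivial. Since $t^{1-2/\alpha}$ decreases, (2) holds with $\kappa=1$ and $h=n^{-\varepsilon}h^*$.

Suppose $\Gamma\to0$ and $\alpha\ge2$. Then (2) holds with $h$ a small constant. Take $\kappa=1$ if $q\le\sigma$, and $\kappa=2/\alpha$ otherwise.

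Finally, consider the Hölder class with $h^*\to0$, and put $h=n^\varepsilon h^*$. Divide $I$ into blocks of side $\asymp Nh^{1/\alpha}$, a quantity that tends to infinity. On each block, use (3) with

$$s=\sigma+h\log n.$$

As dictionary, take the polynomials of degree less than $\alpha$ with bounded coefficients on a grid of mesh $n^{-C}$. For suitable constants, some member $P$ is uniformly within $h$ of $u$ on the block.

A block has $\asymp nh^{2/\alpha}$ pixels, and $h^{-2/\alpha}/\Phi(h)$ is polynomially small. Proposition 3.1 with $x=(\alpha+2)\log n$ thus gives $d_s(\bar v,P)\le5h=o(s)$ on all blocks, with probability at least $1-n^{-\alpha-1}$.

By compactness, a polynomial of bounded degree exceeds $c$ times its maximum modulus on half the pixels of a large block. Hence $|\bar v-P|\le Ch$ everywhere on this event. Clipping $\bar v$ to $[0,1]$ controls the exceptional event. The dictionaries have polynomial size, so the running time is polynomial. ∎

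### 4.2 Similar Patches

Let $\mathcal F$ consist of the images with values in $[1/4,3/4]$ that are invariant under a given group of $M$ translations, and assume (A). Every patch then has at least $M$ similar patches. With $k=n/M$, we have $ck\le H(h)\le k\log(11/h)$ for $h\le1$.

Put $M_e=Mq^2/(q+\sigma)$. If $M_e\ge CL$, Theorems 2.1 and 2.2(a) give

$$\frac{c\,\sigma}{L\sqrt{M_e}}\le\mathcal E(\mathcal F)\le C\sigma\sqrt{\frac L{M_e}}.$$

If $M_e\le cL^{-5}$, part (b) with $\kappa\in\{0,1\}$ gives $\mathcal E(\mathcal F)\ge c/L^2$. So the square-root law of Hu et al. survives mixed noise, with $M_e$ in place of the number of similar patches.

### 4.3 A Limit of the Entropy Equation

Take $q=n^{-0.8}$, $\sigma=n^{-3}$ and $a=n^{-0.1}$. Let $\mathcal F$ consist of the sums of a constant in $[1/3,2/3]$ and a periodic image with $k\asymp n^{0.3}$ free values in $[-a,a]$.

For $t\le a$, we have $H(t)\ge ck$ and $\Phi(t)\le n^{0.2}$. For $a<t\le1$, we have $H(t)\ge\log2$ and $\Phi(t)\le n^{-0.5}$. Hence $h(CL^5)=1$.

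However, $(nq)^2\gg k$. With probability tending to one, two clean pixels share a free value and differ by less than $n^{-2.5}$, while no impulse is that close to another observed value. The closest pair of values thus gives $\mathcal E(\mathcal F)\le4a$. The additional hypothesis in Corollary 2.3 cannot simply be dropped.

## 5 CONCLUSIONS

Under mixed noise, the effective number of pixels depends on the precision being reached. The count $nq$ suggested by impulse detection is correct when both $\sigma$ and the error are below $q$. Restoration can continue where detection is impossible, and under the conditions of Corollary 2.3 its error is given by the smallest root of $H=\Phi$. We have not optimized constants or logarithms. Efficient computation for general convex classes remains open.

## APPENDIX: PROOF OF THEOREM 2.2

We reduce the observations modulo 1. By (A), this changes the data with probability at most $1/n$.

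A *reading* of pixel $i$ is $u(i)+\sigma g \bmod 1$, with a fresh standard Gaussian $g$. Its density is $\varphi_{u(i)}$, where $0<\varphi_x\le2/\sigma$. The Fourier coefficients of $\varphi_0$ are $e^{-2\pi^2\sigma^2\xi^2}$, and their sum over $\xi\ne0$ is at most $1/\sigma$. We write KL for relative entropy and fix $u^\circ\in\mathcal F$.

### A.1 Proof of Part (a)

A pixel of gray level $x$ has observed density $\psi_x=p+q\varphi_x\in[1/n,2/\sigma]$. With $t=\min\{q,2q^2/\sigma\}$, we have $q^2\varphi_x\le t\psi_x$. Hence

$$\int(\sqrt{\psi_x}-\sqrt{\psi_y})^2\le t\int(\sqrt{\varphi_x}-\sqrt{\varphi_y})^2\le2t\min\{1,(x-y)^2/\sigma^2\}.$$

Put $\rho_s=d_s/s$. The inequality $\mathrm{KL}(f\|f')\le(2+\log\|f/f'\|_\infty)\int(\sqrt f-\sqrt{f'})^2$ (Birgé and Massart, 1998) gives, for the laws of the data,

$$\mathrm{KL}(P_u\|P_w)\le CLnt\,\rho_\sigma(u,w)^2.\tag{4}$$

Let $\epsilon=h/(220\sigma)$. Let $N_j$ be the least number of $\rho_{2^j\sigma}$-balls of radius $\epsilon$ covering $\mathcal F$. Then $N_0\ge e^{H(h)}$, and $N_k=1$ for $k=\lceil\log_2(220/h)\rceil$. So $N_j/N_{j+1}\ge e^{H(h)/k}$ for some $j$.

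Since $\rho_s\le2\rho_{2s}$, one ball at level $j+1$ contains at least $e^{H(h)/k}>1$ elements of $\mathcal F$ with mutual $\rho_{2^j\sigma}$-distances in $(\epsilon,4\epsilon]$. Contract them towards $u^\circ$ by the factor $2^{-j}$. They stay in $\mathcal F$, and their mutual $\rho_\sigma$-distances now lie in $(\epsilon,4\epsilon]$. By (4), their mutual divergences are at most $C_1L\Phi(h)$.

If $C_1L\Phi(h)\le1/2$, apply Pinsker's inequality to two of them. Otherwise $nh^2/\sigma^2\ge\Phi(h)\ge c/L$, so $k\le CL$. The hypothesis then gives $H(h)/k\ge10C_1L\Phi(h)$, and Fano's inequality applies.

In both cases every test errs with probability at least $1/4$ on one of these images. Therefore every filter has $\sup_u\mathbb E\,d_\sigma(\bar v,u)^2\ge ch^2$. ∎

### A.2 A Random Image That Is Hard to Predict

Assume (2), and denote its factor $CL^5$ by $\lambda$. At the cost of a factor 2 we may assume $\kappa>0$.

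Let $h_m=2^{-m}h$ for $0\le m<m_0$, where $m_0\le2L$ is the number of these scales that are at least $\sigma$. Put

$$H_m=H(h_m),\qquad j_m=\lfloor H_m/(4L)\rfloor+1.$$

Note that $\log2\le H_m\le n\log(11/\sigma)$.

Let $c_1=10^{-5}$, $K=\lceil44L/c_1\rceil$, $W=Km_0\le CL^2$ and $M_m=16W/h_m$. For $m<m_0$ and $1\le k\le K$, let $X_{mk}$ be a uniform translate of a uniform element of the packing that defines $H_m$. Let $\omega_{mk}$ be uniform on $[0,1]$. All these choices are independent. Let $\mu$ be the law of

$$u=\frac1W\sum_{m,k}\big[\omega_{mk}X_{mk}+(1-\omega_{mk})u^\circ\big]\in\mathcal F.$$

The next lemma uses a Fourier anti-concentration argument of the type found in Halász (1977).

**Lemma A.1.** *Let $m<m_0$, $0\le r<j_m$ and $i\in I$. There is a set $\mathcal S\subset I^r$ of uniform probability at least $c_1$ with the following property. For each $\mathbf i\in\mathcal S$, the conditional density $f$ of a reading of $i$, given readings at $\mathbf i$, satisfies $\mathbb P_\mu(\|f\|_\infty>M_m)\le e^{-20L}$.*

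*Proof.* Consider one copy $X$ at level $m$. Reveal its translation and its values at $\mathbf i$, each with independent $N(0,\sigma^2)$ noise added. Let $X'$ be a conditionally independent copy given these data.

The data carry information at most $rL$ about the packing element. So $\mathbb P(X'\ne X)\ge1/2$, by Fano's inequality if $r\ge1$ and directly if $r=0$.

Distinct packing elements differ by at least $h_m/20$ on a fraction at least $(1/100-1/400)/121>4c_1$ of the pixels. Hence

$$\theta(\mathbf i,i)=\mathbb P\big(|X(i)-X'(i)|\ge h_m/20\big)$$

has mean at least $2c_1$ over $i$. It is invariant under simultaneous translation of $\mathbf i$ and $i$. For each fixed $i$, its mean over $\mathbf i$ is therefore also at least $2c_1$. Take $\mathcal S=\{\mathbf i:\theta(\mathbf i,i)\ge c_1\}$.

Now reveal the above data for all copies, together with the weights. Readings of $u$ at $\mathbf i$ can be simulated from them by averaging and adding noise, since $\sum\omega_{mk}^2/W^2\le1$. The copies remain conditionally independent. By Jensen's inequality and integration over the weights,

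$$\mathbb E\,\Big|\mathbb E\big[e^{2\pi\sqrt{-1}\,\xi u(i)}\mid\text{readings}\big]\Big|^2\le\prod_{l,k}\mathbb E\,\operatorname{sinc}\frac{2\pi\xi\,(X_{lk}(i)-X'_{lk}(i))}{W},$$

where $\operatorname{sinc}x=\sin x/x$. Each factor is an expected squared modulus and lies in $[0,1]$.

We have $\operatorname{sinc}x\le1/2$ for $|x|\ge2$. Thus, if $\mathbf i\in\mathcal S$ and $|\xi|\ge7W/h_m$, each factor at level $m$ is at most $1-c_1/2$, and the product is at most $e^{-22L}$.

Summing the Fourier series gives $\|f\|_\infty\le14W/h_m+1+\Xi$, where $\mathbb E\,\Xi^2\le\sigma^{-2}e^{-22L}$ by Minkowski's inequality. Markov's inequality concludes the proof. ∎

Let $G$ be the set of images $u$ such that, for all $(m,r,i)$ and uniform $\mathbf i\in I^r$,

$$\mathbb P\big(\mathbf i\in\mathcal S,\ \|f\|_\infty>M_m\mid u\big)\le e^{-10L}.$$

There are at most $CLn^2$ triples, so $\mu(G)\ge1/2$ by Markov's inequality.

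### A.3 The Cost of Making Pixels Predictable

The next lemma converts a statement about random readings into one about *every* change of measure on $G$. The use of the chain rule along random readings follows the pinning idea of Montanari (2008).

**Lemma A.2.** *Let $\nu$ be a law concentrated on $G$, let $D=\mathrm{KL}(\nu\|\mu)$, and let $f_i^\nu$ be the density of a reading of $i$ under $\nu$. Then, for each $m$,*

$$\frac1n\sum_i\int_{\{f_i^\nu>4M_m\}}f_i^\nu\le C\Big(\frac{LD}{H_m}+e^{-10L}\Big).\tag{5}$$

*Consequently,*

$$q^{1+\kappa}\sum_i\int(f_i^\nu)^{1+\kappa}\le\frac{CL^2}\lambda\,(H_0+L^2D).\tag{6}$$

*Proof.* Read $j_m$ independent uniform pixels. Suppose the next pixel is $i$, and let $f'$ and $f$ be the conditional densities of its reading given the first $r$ readings, under $\nu$ and $\mu$ respectively. Put $D_{r,i}=\mathbb E_\nu\mathrm{KL}(f'\|f)$. Data processing and the chain rule give

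$$\sum_{r<j_m}\frac1n\sum_iD_{r,i}\le D.$$

Let $E_i=\{f_i^\nu>4M_m\}$ and $\pi_i=\int_{E_i}f_i^\nu$, so that $|E_i|\le\pi_i/(4M_m)$. The variational formula for relative entropy yields

$$\int_{E_i}f'\le\mathrm{KL}(f'\|f)+2\int_{E_i}f.$$

Take the $\nu$-expectation of $\int_{E_i}f'$ on the event $\{\mathbf i\in\mathcal S\}$. This event has probability $\zeta\ge c_1$ and is independent of the image, so the expectation equals $\zeta\pi_i$. Since $\nu(G)=1$, the part where $\|f\|_\infty>M_m$ contributes at most $e^{-10L}$. Therefore

$$\zeta\pi_i\le e^{-10L}+D_{r,i}+2\zeta M_m|E_i|\le e^{-10L}+D_{r,i}+\zeta\pi_i/2.$$

Averaging over $i$ and $r$ proves (5).

For (6), split each integral into the regions $\{f_i^\nu\le4M_0\}$ and $\{4M_m<f_i^\nu\le8M_m\}$. These cover the circle because $2/\sigma\le8M_{m_0-1}$. By (2), $nq^{1+\kappa}M_m^\kappa\le16WH_m/\lambda$. So the left side of (6) is at most

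$$\frac{CW}\lambda\Big(H_0+\sum_m\big(LD+H_me^{-10L}\big)\Big),$$

which gives (6). ∎

### A.4 Proof of Part (b)

We use the prior $\bar\mu=\mu(\cdot\mid G)$. Put $s=10^{-6}/M_0$, so that $s\ge ch/L^2$. If $s<4\sigma$, part (a) at precision $\sigma$ already gives the result, because $nq(q/\sigma)^\kappa\ge\Phi(\sigma)$. Assume from now on that $s\ge4\sigma$.

**Step 1: small balls.** Let $B(w)$ be the set of images within $s$ of $w$ on at least half the pixels. For an image in $B(w)$, a reading of a uniform pixel $i$ is within $2s$ of $w(i)$ with probability at least $1/3$.

Lemma A.1 with $r=0$ gives $f_i^\mu\le M_0$. Hence $\mu(B(w))\le12sM_0=12\cdot10^{-6}$.

If $\mu(B(w)\cap G)>0$, take $\nu=\mu(\cdot\mid B(w)\cap G)$. The left side of (5), with $m=0$, is at least $1/3-16sM_0\ge1/4$. Hence $\mu(B(w)\cap G)=e^{-D}\le e^{-2c_2H_0/L}$ for an absolute constant $c_2>0$. The geometric mean of the two bounds gives

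$$\bar\mu(B(w))\le0.007\,e^{-c_2H_0/L}\qquad\text{for every }w.\tag{7}$$

**Step 2: large sets of readings.** For $J\subset I$, let $f_J$ be the joint density of readings on $J$ under $\bar\mu$. Put

$$y_j=q^{(1+\kappa)j}\sum_{|J|=j}\int f_J^{1+\kappa},\qquad y_0=1.$$

Let $\nu$ be $\bar\mu$ conditioned on readings $x$ on $J$. For $i\notin J$ we have $f_{J\cup\{i\}}(x,\cdot)=f_J(x)f_i^\nu$. Hence

$$(j+1)y_{j+1}\le q^{(1+\kappa)j}\sum_{|J|=j}\int f_J(x)^{1+\kappa}\Big[q^{1+\kappa}\sum_i\int(f_i^\nu)^{1+\kappa}\Big]dx.$$

Where $f_J(x)\ge e^{-3L}$, we have $d\nu/d\mu\le2(2/\sigma)^je^{3L}$. So (6) bounds the bracket, with $D\le CL(j+1)$.

Elsewhere the bracket is at most $2n/\sigma=2e^L$. That region carries at most a fraction $e^{-3L}$ of $\int f_J^{1+\kappa}$, since this integral is at least 1.

Fix $b=10^{-3}$. If $\lambda/L^5$ and $n$ are large enough, we obtain

$$y_{j+1}\le b\Big(1+\frac{a}{j+1}\Big)y_j,\qquad a=\frac{CL^2H_0}\lambda.$$

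Thus $y_j\le b^j\binom{j+\lceil a\rceil}{j}$, which is at most $(4b)^j$ when $j>a$. Therefore

$$\sum_{j>a}y_j\le8b.\tag{8}$$

Enlarging $\lambda/L^5$ if necessary, we also have $2La\le c_2H_0/L$.

**Step 3: the posterior.** We use the planting argument (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2023), here with a fractional moment. Draw $u\sim\bar\mu$, then $v$, and then $u'$ from the posterior given $v$. Put

$$Z(B)=\int_B\prod_i\big(p+q\varphi_{w(i)}(v(i))\big)\,\bar\mu(dw).$$

The total mass $Z$ is the density of $v$ with respect to the uniform law. So $\mathbb P(Z<0.1)\le0.1$, and

$$\mathbb P(u'\in B(u))=\mathbb E\,\frac{Z(B(u))}{Z}\le0.1+\mathbb E\min\{1,10Z(B(u))\}.$$

Condition on $u$, on the clean set $S$ and on the values $v_S$. Each impulse factor has mean 1. Expanding the product over $S$ and using $p\le1$, we bound the conditional mean of $Z(B(u))$ by $A_1+A_2$, where

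$$A_1=\bar\mu(B(u))\sum_{j\le a}(2n/\sigma)^j,\qquad A_2=\sum_{J\subset S,\ |J|>a}q^{|J|}f_J(v_J).$$

By (7), $A_1\le\bar\mu(B(u))e^{2La}\le0.007$. The function $x^\kappa$ is subadditive and $\mathbb P(J\subset S)=q^{|J|}$, so (8) gives $\mathbb EA_2^\kappa\le8b$. Jensen's inequality and the bound $\min\{1,x\}\le x^\kappa$ now yield

$$\mathbb P(u'\in B(u))\le0.1+0.07+0.08=0.25.\tag{9}$$

Suppose that a filter attains precision $h'$. By Markov's inequality, with probability at least $0.96-1/n$, its error is at most $\sigma+10h'$ on three quarters of the pixels. The same holds with $u'$ in place of $u$, because $(u',v)$ and $(u,v)$ have the same law.

If $2(\sigma+10h')\le s$, then $u'\in B(u)$ with probability at least $0.92-2/n$, contradicting (9). Since $s\ge4\sigma$, it follows that $h'\ge s/40\ge ch/L^2$. ∎
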